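\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}

\title{Fisher Information Determines the Shapley Value in\\ Nonparametric Bayesian Learning Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bayesian learning game, a coalition of data owners is worth the KL divergence of its posterior from a common prior. In regular finite-dimensional models, differences in Shapley value are known to be governed by the Fisher information. The proof uses the Bernstein--von Mises theorem, which fails in infinite dimensions. We show that the role of the Fisher information survives. We define a \emph{Fisher game}, which depends on the likelihoods only through their Fisher information, and bound its distance from the learning game at finite sample sizes, with the parameter drawn from the prior. The error is an arbitrarily small fraction of the value of doubling the data, plus a constant. The result covers every compactly supported prior on a separable Banach space, and more generally every prior that meets an entropy condition. Players may be dependent and need not be able to identify the parameter. We compute the resulting games for non-Gaussian wavelet priors and for Gaussian processes. For the squared exponential kernel, the limiting game is the log transfinite diameter of the region a coalition covers, and constant sharing rates may be unable to achieve fairness. Finally, one of two independent players is asymptotically worth at least as much as the other under every compactly supported prior if and only if its Fisher information is at least as large.
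\end{abstract}

\section{Introduction}

Organizations that pool their data usually want to learn a function. Suppose that several agencies map the risk of a disease over a country. One records case counts in a few cities, another has binary test results from everywhere, and a third has noisy wastewater readings. They agree on a flexible prior for the map, such as a Gaussian process, a wavelet series or a neural network. To divide the costs or the benefits, they need exchange rates between these kinds of data.

The Shapley value \citep{shapley1953} is the usual tool for such divisions \citep{ghorbani2019,sim2020,sim2026}. It requires a value for each coalition, and the information gained about the parameter provides one without a test set. \citet{agussurja2022} found what this value measures in large samples. In a regular model with finitely many parameters, the differences in Shapley value converge to those of the game $S\mapsto\frac12\log\det\I_S$, where $\I_S$ is the Fisher information of coalition $S$. They asked what happens for general priors, for dependent players, and for players who cannot identify the parameter alone. Their proof approximates the posterior by the Bernstein--von Mises theorem, which fails in infinite dimensions even for Gaussian priors \citep{freedman1999}. A different limit, in which the number of players grows, is studied by \citet{tamine2026}.

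The classical results on information gain do not fill this gap. The expansion of \citet{clarke1990} is finite-dimensional. The bounds of \citet{haussler1997} allow general priors but lose a constant factor in the sample size, and that factor is the exchange rate we want. Equivalence with Gaussian white noise in Le Cam's sense \citep{brown1996,nussbaum1996} is false without enough smoothness \citep{brown1998}. It also concerns bounded losses, whereas information gain is unbounded. For Gaussian process priors, \citet{seeger2008} give log-determinant bounds, and \citet{bialek2001} derive leading constants in density estimation by field-theoretic arguments. Closest in spirit is channel universality in rank-one matrix estimation \citep{krzakala2016}, where a channel is replaced by a Gaussian one with the same Fisher information. \citet{zou2026} develop Gaussian comparison theorems for high-dimensional posteriors. We know of no earlier result that determines the exchange rate for general nonparametric priors.

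Our first contribution is such a result. Theorem~\ref{thm:main} bounds the distance between the learning game and a Gaussian game built from the Fisher information. It has no dependence on dimension, and the prior enters its additive term through a single entropy. Theorem~\ref{thm:shapley} then transfers limiting games. The proof combines the ``more capable'' ordering of channels \citep{korner1977} with a uniform version of the weak-signal expansion of mutual information \citep{prelov1993}.

The second contribution is a set of explicit games for standard priors. For Gaussian processes we use the eigenvalue asymptotics of \citet{widom1963} and the potential theory of \citet{berman2010} and \citet{berman2011}. The link between smooth kernels and capacity in one dimension goes back to \citet{widom1964}.

The third contribution concerns fairness. We show that the ordering of Fisher information is exactly the ranking of players that all priors agree on, and we find the fair sharing rates for two players under Gaussian process priors.

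\section{Nonparametric Bayesian Learning Game}\label{sec:game}

Let $N$ be a finite set of players and $\Theta$ an open subset of a separable Banach space. The true parameter $\theta^*$ is drawn from a Borel prior $\Pi$. In each round, a coalition $S\subseteq N$ observes $X_S\sim F_{S,\theta^*}$, and the $m$ rounds are i.i.d.\ given $\theta^*$. The laws $F_{S,\theta}$ have positive, jointly measurable densities $f_\theta$ on a standard Borel space. Within a round, the players' observations may be dependent. Probabilities and expectations refer to the joint law of $\theta^*$ and the data.

The posterior of $S$ is denoted by $P_S^m$. Following \citet{agussurja2022}, the characteristic function and the Shapley value are
\[
\V^m(S):=\KL{P_S^m}{\Pi},\qquad
\phi(i;\V^m):=\sum_{S\subseteq N\setminus\{i\}}w_S\,[\V^m(S\cup\{i\})-\V^m(S)],
\]
where $w_S=|S|!\,(|N|-|S|-1)!/|N|!$. All games vanish on the empty set. Our results also hold for the Banzhaf value.

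The first assumption says that the usual discrepancies between nearby laws are quadratic. Put
\[
\mathsf d_1:=4\!\int\!\bigl(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\bigr)^2,\qquad
\mathsf d_2:=\int(f_\theta-f_{\theta'})\log\frac{f_\theta}{f_{\theta'}},\qquad
\mathsf d_3:=\int f_\theta\log^2\frac{f_\theta}{f_{\theta'}}.
\]
A \emph{form} is a continuous nonnegative quadratic form $h\mapsto\J[h]$ on the Banach space. Forms are ordered pointwise.

\medskip
(\textbf{A1}) For each $S$ and $\theta_0$ there is a form $\I_S(\theta_0)$, the Fisher information, with the following property. For every $\eta>0$, there is an open ball centered at $\theta_0$ in which all pairs $\theta,\theta'$ satisfy
\[
q:=\I_S(\theta_0)[\theta-\theta']\le\eta\qquad\text{and}\qquad|\mathsf d_r-q|\le\eta q\quad(r=1,2,3).
\]

We call such a ball \emph{$\eta$-quadratic}. The form may be degenerate. For independent players, it suffices to check \textbf{A1} for each player, and $\I_S=\sum_{i\in S}\I_i$.

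Consider countable Borel partitions of a set of full prior measure in which each cell lies in an $\eta$-quadratic ball. Let $H_S(\eta)$ be the infimum of their entropies $-\sum_C\Pi(C)\log\Pi(C)$. This is a variant of the epsilon entropy of \citet{posner1967}.

\medskip
(\textbf{A2}) $H_S(\eta)<\infty$ for all $S$ and all $\eta>0$.

\medskip
Every compactly supported prior satisfies \textbf{A2}, with a bound that depends only on the support and the likelihood. The last assumption says that the Fisher information detects what a coalition can distinguish. It is used only where stated.

\medskip
(\textbf{A3}) For all $\theta_0,\theta,\theta'$, we have $F_{S,\theta}=F_{S,\theta'}$ if and only if $\I_S(\theta_0)[\theta-\theta']=0$.

\medskip
We use two examples. In both, $\Theta=C(\mathcal X)$ with the supremum norm, $\mathcal X$ is $[0,1]^d$ or the circle, and the players are independent. Player $i$ has a bounded, Riemann integrable probability density $\mu_i$, which may vanish on much of $\mathcal X$.
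\begin{itemize}
\item \emph{Regression.} Player $i$ sees $x\sim\mu_i$ and a Gaussian, Bernoulli or Poisson label with natural parameter $\theta(x)$ and cumulant function $\psi_i$. Then $\I_i(\theta)[h]=\int h^2\rho_i\dd x$, where $\rho_i(x)=\mu_i(x)\psi_i''(\theta(x))$. For Gaussian noise of variance $\sigma_i^2$, this is $\mu_i/\sigma_i^2$.
\item \emph{Density estimation.} Player $i$ sees a point with density $\rho_i\propto e^{\theta}\mu_i$. Then $\I_i(\theta)[h]=\mathrm{Var}_{\rho_i}(h)$.
\end{itemize}
We write $\rho_S=\sum_{i\in S}\rho_i$, evaluated at $\theta^*$ unless stated otherwise. Both examples satisfy \textbf{A1} and \textbf{A3}. They satisfy \textbf{A2} whenever a H\"older norm $\|\cdot\|_\beta$ with $0<\beta\le1$ obeys
\begin{equation}\label{eq:holder}
\E\Bigl[\bigl(e^{\|\theta^*\|}(1+\|\theta^*\|_\beta)\bigr)^{d/\beta}\Bigr]<\infty .
\end{equation}
The exponential factor is needed only for Poisson labels. These facts are checked in the appendix. By Fernique's theorem, Gaussian processes with H\"older paths satisfy \eqref{eq:holder}. Without the exponential factor, so do neural networks with Lipschitz activations and Gaussian weights.

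It remains to define the comparison game. For a form $\J$, let $Z^\J$ be the observation of $\theta$ in Gaussian white noise of precision $\J$. That is, map $\theta$ into the Hilbert space defined by $\J$ and add an independent standard normal variable to each coordinate. Writing $Q_\theta^\J$ for the law of $Z^\J$, put
\[
G(\theta;\J):=\mathrm{KL}\Bigl(Q_\theta^\J\Bigm\|\int Q_{\theta'}^\J\dd\Pi(\theta')\Bigr).
\]
For real $m>0$, the \emph{Fisher game} and its \emph{doubling value} are
\[
\G^m(S;\theta):=G\bigl(\theta;m\I_S(\theta)\bigr),\qquad
\Delta_m(S):=\E\bigl[\G^m(S;\theta^*)-\G^{m/2}(S;\theta^*)\bigr].
\]
In a regular $k$-dimensional model, doubling the data is worth $\frac k2\log2$ in the limit. In general, $\Delta_m$ is the scale on which exchange rates are decided. It can be much smaller than $\V^m$ itself.

\section{Convergence Results}

We treat the posterior, the characteristic function and the Shapley value in turn, and then specialize to particular priors. Complete proofs are in Appendix~\ref{app}. The first result takes the place of the Bernstein--von Mises theorem. It describes the height of the posterior at the true parameter, which is all that the game requires.

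\begin{theorem}\label{thm:main}
There are absolute constants $\eta_0,C_0>0$ such that, under \textbf{A1} and \textbf{A2}, for every nonempty $S$, every $\eta\le\eta_0$ and every $m\ge3$,
\[
\E\left|\log\frac{\mathrm dP_S^m}{\mathrm d\Pi}(\theta^*)-\G^m(S;\theta^*)\right|
\le C_0\sqrt\eta\,\Delta_m(S)+9\sqrt{\Delta_m(S)}+4H_S(\eta)+2 .
\]
\end{theorem}

For every $\varepsilon>0$, a suitable $\eta$ makes the right side at most $\varepsilon\Delta_m(S)+C_\varepsilon$. One constant $C_\varepsilon$ serves all sample sizes and all priors on a given compact set, so the prior may even change with $m$.

The proof has three steps. On an $\eta$-quadratic ball, one round of data is almost exactly as informative as one Gaussian observation, \emph{whatever the prior on the ball}. Posteriors are again priors on the ball, so the rounds can be exchanged one at a time without accumulating error. Next, we apply this comparison to the prior restricted to the set where a pointwise comparison fails, and find that this set is exponentially small. Finally, the Efron--Stein inequality controls the randomness of the data. The first two steps need no assumption on the prior, and they give the following.

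\begin{lemma}\label{lem:any}
Assume \textbf{A1} only, and let $R_m(\theta^*):=\E\bigl[\log\frac{\mathrm dP_S^m}{\mathrm d\Pi}(\theta^*)\bigm|\theta^*\bigr]$. For every prior and every $a>1$, the distance from $R_m(\theta^*)$ to the interval $[\G^{m/a}(S;\theta^*),\,\G^{am}(S;\theta^*)]$ is bounded in probability.
\end{lemma}

The characteristic function is the posterior mean of the log density in Theorem~\ref{thm:main}. It is therefore close to the posterior mean of the Fisher game.

\begin{corollary}\label{cor:value}
Assume \textbf{A1} and \textbf{A2}.
\begin{enumerate}
\item[(a)] The bound of Theorem~\ref{thm:main} also holds for $\E\bigl|\V^m(S)-\int\G^m(S;\theta)\dd P_S^m(\theta)\bigr|$.
\item[(b)] If \textbf{A3} holds, then $\E\V^m(S)=\E\G^m(S;\theta^*)+o(1+\Delta_m(S))$.
\end{enumerate}
\end{corollary}

Part (b) is a Clarke--Barron formula for general priors. It has the classical $o(1)$ error whenever $\Delta_m$ is bounded. By linearity, both parts pass to Shapley values. The posterior average in (a) can be removed when the Fisher game is stable under rescaling.

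\begin{theorem}\label{thm:shapley}
Assume \textbf{A1} and \textbf{A2}, and let $a_m\to\infty$. Suppose that $\Delta_m(S)=O(a_m)$ and that, for some constants $b_m$, the functions $(\G^m(S;\cdot)-b_m)/a_m$ are relatively compact in $L^1(\Pi)$. Then
\[
\E\,|\V^m(S)-\G^m(S;\theta^*)|=o(a_m).
\]
Suppose further that this holds for every nonempty $S$ with the same $b_m$, and that the functions converge in $L^1(\Pi)$ to $V(S;\cdot)$. Then, with $V=V(\cdot\,;\theta^*)$, for all players $i$ and $j$,
\begin{equation}\label{eq:limit}
\frac{\phi(i;\V^m)-\phi(j;\V^m)}{a_m}\overset{\mathrm p}{\longrightarrow}\phi(i;V)-\phi(j;V).
\end{equation}
\end{theorem}

When \eqref{eq:limit} holds, we call $V$ a \emph{limiting game at scale $a_m$}. Finding it is now a calculation in white noise, whatever kinds of data the players hold.

Our first application is to priors that are far from Gaussian and may have discrete coefficients. Let $W_{jl}$, for $j\ge0$ and $0\le l<2^j$, be orthonormal wavelets on the circle, obtained by periodizing a continuous, compactly supported wavelet.

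\begin{corollary}\label{cor:wavelet}
Consider regression on the circle with continuous positive $\mu_i$. Let $\theta^*=\sum_{j,l}2^{-js}\xi_{jl}W_{jl}$, where $s>1/2$ and the $\xi_{jl}$ are independent copies of any bounded, nonconstant variable $\xi$. Let $\iota(t)$ be the mutual information between $\xi$ and $\sqrt t\,\xi+\zeta$, with $\zeta$ standard normal. Then
\[
\V^m(S)=\int\Psi(m\rho_S(x))\dd x+o_P(m^{1/(2s)}),\qquad
\Psi(u):=\sum_{j\ge0}2^j\iota(4^{-js}u)\asymp u^{1/(2s)}\quad(u\to\infty).
\]
\end{corollary}

For a Gaussian prior, let $t_1,t_2,\dots$ be the eigenvalues of a form $\J$ on the reproducing kernel Hilbert space. Define the log-determinant and the effective dimension by
\[
D(\J):=\frac12\sum_l\log(1+t_l),\qquad k(\J):=\sum_l\frac{t_l}{1+t_l}.
\]

\begin{corollary}\label{cor:gauss}
In either example, let $\Pi$ be a centered Gaussian process with H\"older paths. If $k_m:=k(m\I_S(0))\to\infty$, then $\E|\V^m(S)-D(m\I_S(\theta^*))|=o(k_m)$.
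\end{corollary}

This is accurate enough even when the leading terms of all coalitions cancel, as they do for the squared exponential kernel. For that kernel, define $n$ by $n!\le m<(n+1)!$, so that $n\sim\log m/\log\log m$. Put $M_n=\binom{n+d}{d}$ and $L_n=\frac{d}{d+1}nM_n$. For a compact set $E\subset\mathbb R^d\subset\mathbb C^d$, let $\delta(E)$ be its transfinite diameter and $\omega_E$ its equilibrium probability measure. For an interval, these are a quarter of the length and the arcsine law.

\begin{corollary}\label{cor:games}
Let $\mathcal X=[0,1]^d$ and let $\Pi$ be a centered Gaussian process.
\begin{enumerate}
\item[(a)] Take the Mat\'ern covariance $(2\pi)^{-d}\int e^{\mathrm i z\cdot(x-y)}(1+|z|^2)^{-s}\dd z$, with $\gamma:=d/(2s)<1$. Let $v_d$ be the volume of the unit ball. In either example,
\[
m^{-\gamma}\,\V^m(S)\overset{\mathrm p}{\longrightarrow}\frac{\pi v_d}{2(2\pi)^d\sin\pi\gamma}\int\rho_S^\gamma\dd x .
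\]
\end{enumerate}
Now take regression with the covariance $e^{-|x-y|^2/2}$. Let $\mu_i$ be continuous and positive on a finite union $E_i$ of closed nondegenerate boxes, and zero elsewhere.
\begin{enumerate}
\item[(b)] The game $V(S)=\log\delta\bigl(\bigcup_{i\in S}E_i\bigr)$ is a limiting game at scale $L_n$.
\item[(c)] If every $E_i$ equals $E$, then $V(S)=\frac12\int\log\rho_S\dd\omega_E$ is a limiting game at scale $M_n$.
\end{enumerate}
\end{corollary}

Two remarks are in order. (i) Unlike in finite dimensions, the prior does not wash out. On $[0,1]$, let $\rho_1=1$, and let $\rho_2=8$ on $[0,\frac12]$ and $0$ elsewhere. Then $\int\rho_2^\gamma/\int\rho_1^\gamma=8^\gamma/2$. So player 2 has the larger Shapley value when $s=1$, and player 1 has the larger value when $s=2$.

(ii) Theorem~\ref{thm:shapley} cannot hold at every prescribed parameter. Let the coordinates of $\theta\in\ell^2$ have independent $\mathcal N(0,l^{-2})$ priors and be observed in standard normal noise. At $\theta^*=0$, the formula for the divergence between normal laws gives $\V^m-\G^m=\frac12\sum_lt_l(1+t_l)^{-2}\zeta_l^2$, with $t_l=m/l^2$ and independent standard normal $\zeta_l$. This has order $\sqrt m$, as does $\Delta_m$.

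\section{Shapley-Fair Data Sharing}

Since the prior can change the ranking of the players, they may wish to know which comparisons are beyond dispute.

\begin{theorem}\label{thm:order}
Let the players be independent and assume \textbf{A1} and \textbf{A3}. For players $i$ and $j$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\I_i(\theta)\ge\I_j(\theta)$ for every $\theta\in\Theta$.
\item[(b)] For every compactly supported prior, $\E\phi(i;\V^m)\ge\E\phi(j;\V^m)-o(1+\max_S\Delta_m(S))$.
\end{enumerate}
\end{theorem}

Thus equal rewards are asymptotically fair in expectation under all such priors exactly when the two Fisher informations coincide.

Once a prior is agreed, players can try to compensate through the amount they share. Let two players with Gaussian labels contribute $\lfloor r_1m\rfloor$ and $\lfloor r_2m\rfloor$ points, where $r_1,r_2>0$. Call the rates \emph{asymptotically Shapley-fair} if the two Shapley values differ by $o_P(k(m\I_N))$. In dimension $k<\infty$ this is the notion of \citet{agussurja2022}, whose fair ratio is $r_1/r_2=(\det\I_2/\det\I_1)^{1/k}$.

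\begin{corollary}\label{cor:rates}
In cases (a) and (c) of Corollary~\ref{cor:games}, respectively, the rates are asymptotically Shapley-fair if and only if
\[
\frac{r_1}{r_2}=\left(\frac{\int\rho_2^\gamma\dd x}{\int\rho_1^\gamma\dd x}\right)^{1/\gamma},
\qquad\qquad
\frac{r_1}{r_2}=\exp\int\log\frac{\rho_2}{\rho_1}\dd\omega_E .
\]
In case (b) with $\delta(E_1)\ne\delta(E_2)$, no rates are asymptotically Shapley-fair.
\end{corollary}

Under the squared exponential kernel, a player who covers half of an interval therefore cannot match one who covers all of it by supplying any fixed multiple of the other's data.

\section{Conclusion and Future Work}

The link between the Shapley value and the Fisher information does not depend on a normal approximation to the posterior. It holds in infinite dimensions for general priors, with dependent players and with players who see only part of the parameter. The prior determines which functional of the Fisher information appears, and the log-determinant is one of several possibilities.

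Our results concern parameters drawn from the prior, so they complement the finite-dimensional theorem at a fixed parameter and do not contain it. Remark (ii) shows that a fixed-parameter theory needs a different formula. We also leave open the best dependence on $\eta$ in Theorem~\ref{thm:main}, and likelihoods that violate \textbf{A1}, such as those whose support moves with the parameter.

\appendix
\section{Proofs of Theoretical Results}\label{app}

We fix a coalition and omit it from the notation where possible. For an observation $Y$ with laws $(P_\theta)$ and a prior $\Lambda$, write
\[
\bar P_\Lambda=\int P_\theta\dd\Lambda,\qquad I_\Lambda(Y)=\int\KL{P_\theta}{\bar P_\Lambda}\dd\Lambda,\qquad R_Y(\theta)=\KL{P_\theta}{\bar P_\Pi}.
\]
Let $Y^m$ denote $m$ conditionally independent copies of $Y$. Then $R_m=R_{X^m}$ and $G(\cdot\,;\J)=R_{Z^\J}$. Let $\Pi_A$ be $\Pi$ conditioned on a set $A$ of positive measure. Since $\bar P_\Pi\ge\Pi(A)\bar P_{\Pi_A}$,
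\begin{equation}\label{eq:restrict}
\int R_Y\dd\Pi_A=I_{\Pi_A}(Y)+\KL{\bar P_{\Pi_A}}{\bar P_\Pi},\qquad 0\le\KL{\bar P_{\Pi_A}}{\bar P_\Pi}\le\log\frac1{\Pi(A)} .
\end{equation}

We use two standard facts. First, $I_\Lambda(Y^m)$ is nondecreasing and concave in $m$. Second, an independent pair $(Z^\J,Z^{\J'})$ is equivalent to $Z^{\J+\J'}$ by sufficiency. By data processing, $G(\theta;\J)$ is therefore nondecreasing in $\J$, and so are both terms on the right of the identity in \eqref{eq:restrict} for $Y=Z^\J$. Also, $t\mapsto I_\Lambda(Z^{t\J})$ is monotone and is concave on every grid $\tau\mathbb N$, hence concave on $(0,\infty)$.

\begin{claim}\label{cl:one}
There is an absolute constant $c_0$ with the following property. For any family of positive densities, let $\theta,\theta'$ be independent draws from a prior $\Lambda$, and put $A=\E\mathsf d_2$ and $B=\E\mathsf d_1$. If $A<\infty$, then
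\[
|I_\Lambda(X)-A/4|\le c_0\sqrt{A(A-B)} .
\]
\end{claim}

\begin{proof}
Let $\bar f=\int f_\theta\dd\Lambda$ and $u=f_\theta(x)/\bar f(x)$. Write $\langle\cdot\rangle$ for the mean over independent $\theta\sim\Lambda$ and $x\sim\bar f$. Define
\[
\varphi_0=\tfrac12(u+1)\log u-(u-1),\qquad\varphi_1=8(\sqrt u-1)^2,\qquad\varphi_2=2(u-1)\log u .
\]
Since $\int u\dd\Lambda=1$, we have $A=\langle\varphi_2\rangle$. Also $I_\Lambda(X)=\langle u\log u\rangle$, so $I_\Lambda(X)-A/4=\langle\varphi_0\rangle$. By Jensen's inequality,
\[
B=8\Bigl(1-\int\bar f\,\Bigl(\int\sqrt u\dd\Lambda\Bigr)^2\Bigr)\le8\bigl(1-\langle\sqrt u\rangle^2\bigr)\le16\bigl(1-\langle\sqrt u\rangle\bigr)=\langle\varphi_1\rangle .
\]
For $u=e^{4t}$ with $t\neq0$,
\[
\frac{\varphi_1}{\varphi_2}=\frac{\tanh t}{t}<1,\qquad\frac{\varphi_0}{\varphi_2}=\frac14\Bigl(\coth2t-\frac1{2t}\Bigr).
\]
The ratio $(\varphi_0/\varphi_2)^2/(1-\varphi_1/\varphi_2)$ is continuous, tends to $1/12$ as $t\to0$, and tends to $1/16$ as $|t|\to\infty$. So it is bounded by some $c_0^2$, that is, $\varphi_0^2\le c_0^2\varphi_2(\varphi_2-\varphi_1)$. The Cauchy--Schwarz inequality finishes the proof.
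\end{proof}

\begin{claim}\label{cl:compare}
There is an absolute $\eta_0>0$ and, for each $\eta\le\eta_0$, a number $c=1+O(\sqrt\eta)\in(1,1.1]$ depending only on $\eta$, with the following properties. Let $\mathcal B$ be an $\eta$-quadratic ball and $\J$ the Fisher information at its center.
\begin{enumerate}
\item[(i)] $\J/c\le\I(\theta)\le c\J$ for all $\theta\in\mathcal B$.
\item[(ii)] For every prior $\Lambda$ on $\mathcal B$, we have $I_\Lambda(X)\ge\bar q/(4c)$, where $\bar q=\iint\J[\theta-\theta']\dd\Lambda\dd\Lambda$. Moreover, for every $m$,
\[
I_\Lambda(Z^{m\J/c})\le I_\Lambda(X^m)\le I_\Lambda(Z^{cm\J}).
\]
\item[(iii)] Let $e(\theta)$ be the distance from $R_m(\theta)$ to $[G(\theta;m\J/c),\,G(\theta;cm\J)]$. Then $\Pi(\mathcal B\cap\{e>t\})\le2\exp(-t)$ for all $t\geq0$.
\end{enumerate}
\end{claim}

\begin{proof}
(ii) Claim~\ref{cl:one} and \textbf{A1} give $|I_\Lambda(X)-\bar q/4|\le\epsilon\bar q/4$, where $\epsilon=c_1\sqrt\eta$ and $c_1\ge1$ is absolute. For $Z^{a\J}$ with $a\le2$, we have $\mathsf d_2=aq$ and $\mathsf d_1=8(1-e^{-aq/8})\ge(1-\eta)aq$. So the same bound holds for $Z^{a\J}$, with $a\bar q$ in place of $\bar q$. Put $c=(1+\epsilon)/(1-\epsilon)$ and choose $\eta_0$ so that $c\le1.1$. This proves (ii) for $m=1$.

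Now suppose that $I_\Lambda(Y)\le I_\Lambda(Y')$ for all priors on $\mathcal B$. Let $O$ be a further observation, independent of $Y$ and $Y'$ given $\theta$. The posterior given $O$ is a prior on $\mathcal B$, so the chain rule gives
\[
I_\Lambda(O,Y)=I_\Lambda(O)+\E I_{\Lambda(\cdot|O)}(Y)\le I_\Lambda(O)+\E I_{\Lambda(\cdot|O)}(Y')=I_\Lambda(O,Y').
\]
Exchanging the copies one at a time yields $I_\Lambda(Y^m)\le I_\Lambda(Y'^m)$. This proves (ii) for all $m$.

(i) By \textbf{A1} at $\theta$, $\I(\theta)[h]=\lim_{t\to0}\mathsf d_2(\theta,\theta+th)/t^2$. This lies between $(1-\eta)\J[h]$ and $(1+\eta)\J[h]$.

(iii) Let $(Y,Y')$ be $(Z^{m\J/c},X^m)$ or $(X^m,Z^{cm\J})$. Suppose that $A=\mathcal B\cap\{R_Y>R_{Y'}+t\}$ has positive measure. Apply (ii) to the prior $\Pi_A$ and use \eqref{eq:restrict}:
\[
t+\int R_{Y'}\dd\Pi_A\le\int R_Y\dd\Pi_A\le I_{\Pi_A}(Y')+\log\frac1{\Pi(A)}\le\int R_{Y'}\dd\Pi_A+\log\frac1{\Pi(A)} .
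\]
All terms are finite, so $\Pi(A)\le\exp(-t)$.
\end{proof}

\subsection*{Theorem \ref{thm:main}}

Take a partition as in \textbf{A2}, with entropy $H<\infty$ and cell probabilities $\pi_C>0$. Let $\J_C$ be the form at the center of a ball containing $C$. Define
\[
g_C(t)=I_{\Pi_C}(Z^{t\J_C}),\qquad I_m^C=I_{\Pi_C}(X^m),\qquad\Delta_C=g_C(m/c)-g_C(cm/2).
\]
The divergence in \eqref{eq:restrict} is monotone in the form. Together with Claim~\ref{cl:compare}(i), this gives
\[
\Delta_C\le\int\bigl[G(\theta;m\J_C/c)-G(\theta;cm\J_C/2)\bigr]\dd\Pi_C\le\int\bigl[\G^m-\G^{m/2}\bigr]\dd\Pi_C .
\]
Hence $\sum_C\pi_C\Delta_C\le\Delta_m$.

The interval $[cm/2,m/c]$ has length at least $m/3$. The chord slope of a concave function does not increase when its endpoints move right. So $g_C$ has chord slope at most $3\Delta_C/m$ on $[m/c,cm]$ and on $[2m/(3c),cm]$. These intervals have lengths at most $2(c-1)m$ and $m/2$, so
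\begin{equation}\label{eq:chords}
g_C(cm)-g_C(m/c)\le6(c-1)\Delta_C,\qquad g_C(cm)-g_C(2m/(3c))\le\tfrac32\Delta_C .
\end{equation}

\emph{The conditional mean.} On $C$, the number $\G^m(\theta)$ lies in the interval of Claim~\ref{cl:compare}(iii). By \eqref{eq:restrict} and \eqref{eq:chords}, this interval has mean length at most $6(c-1)\Delta_C+\log(1/\pi_C)$ under $\Pi_C$. Also,
\[
\int_Ce(\theta)\dd\Pi\le\int_0^\infty\min\{\pi_C,2\exp(-t)\}\dd t=\pi_C\bigl(1+\log(2/\pi_C)\bigr).
\]
Summing over the cells gives
\begin{equation}\label{eq:mean}
\E|R_m(\theta^*)-\G^m(\theta^*)|\le6(c-1)\Delta_m+2H+2 .
\end{equation}

\emph{The fluctuation.} Let $\ell_m=\log\frac{\mathrm dP^m}{\mathrm d\Pi}(\theta^*)$, and let $\ell_m^C$ be the same quantity for the prior $\Pi_C$. Condition on $\theta^*\in C$. Given the first $m-1$ rounds, $\theta^*$ has a posterior law $\Lambda$ on $C$. Then $\ell_m^C-\ell_{m-1}^C$ equals $\log(f_{\theta^*}/\bar f)$ at the last observation, where $\bar f=\int f_\theta\dd\Lambda$. The inequality $\log v\le2(\sqrt v-1)$ gives
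\[
f\log^2(f/\bar f)\le f\bigl(\log_+(f/\bar f)\bigr)^2+4\bigl(\sqrt f-\sqrt{\bar f}\bigr)^2 .
\]
Both terms on the right are convex in $\bar f$. So the conditional second moment of $\ell_m^C-\ell_{m-1}^C$ is at most
\[
\iint(\mathsf d_3+\mathsf d_1)\dd\Lambda\dd\Lambda\le2(1+\eta)\bar q\le8c^2I_\Lambda(X)\le10\,I_\Lambda(X).
\]
By the chain rule, $I_\Lambda(X)$ has mean $I_m^C-I_{m-1}^C$.

Apply the Efron--Stein inequality given $\theta^*$, using the symmetry of the rounds. Put $m'=\lceil2m/3\rceil$, so that $m-m'\ge m/5$. Concavity, Claim~\ref{cl:compare}(ii) and \eqref{eq:chords} yield
\[
\E\bigl[\mathrm{Var}(\ell_m^C\mid\theta^*)\bigm|\theta^*\in C\bigr]\le10m(I_m^C-I_{m-1}^C)\le50(I_m^C-I_{m'}^C)\le75\Delta_C .
\]
For the cell $C$ containing $\theta^*$, we have $\ell_m=\ell_m^C+\log P^m(C)-\log\pi_C$. The last term is a function of $\theta^*$. The mean of $|\log P^m(C)|$ is the conditional entropy of the cell given the data, which is at most $H$. Hence
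\[
\E|\ell_m-R_m(\theta^*)|\le\sum_C\pi_C\sqrt{75\Delta_C}+2H\le9\sqrt{\Delta_m}+2H .
\]
Add \eqref{eq:mean} and take the infimum over partitions. \qed

\subsection*{Lemma \ref{lem:any}}

Choose $\eta$ with $c^2\le a$. By separability, countably many $\eta$-quadratic balls cover $\Theta$. By Claim~\ref{cl:compare}(i) and (iii), the distance exceeds $t$ with probability at most $2K\exp(-t)$ plus the prior mass outside the first $K$ balls. This bound does not depend on $m$. Take $K$ large, and then $t$ large. \qed

\subsection*{Corollary \ref{cor:value}}

Part (a) follows by conditioning on the data, since $\V^m=\E[\ell_m\mid X^m]$.

For (b), keep the partition above. Let $u_C(m)$ and $v_C(t)$ be the divergences in \eqref{eq:restrict} with $A=C$, for $Y=X^m$ and $Y=Z^{t\J_C}$ respectively. Then $\int R_m\dd\Pi_C=I_m^C+u_C(m)$. The integral $\int\G^m\dd\Pi_C$ lies between the values of $g_C+v_C$ at $m/c$ and $cm$. By Claim~\ref{cl:compare}(ii) and \eqref{eq:chords},
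\[
|\E\V^m-\E\G^m(\theta^*)|\le6(c-1)\Delta_m+\sum_C\pi_C\max_\pm|u_C(m)-v_C(c^{\pm1}m)| .
\]
Now $u_C(m)$ is the mean of $z\log z$ at $z=P^m(C)/\pi_C$. The infinite sample determines $F_{\theta^*}$ almost surely, and its law depends on $\theta^*$ only through $F_{\theta^*}$. By martingale convergence, $P^m(C)\to\Pi(C\mid F_{\theta^*})$. In the Gaussian experiment the corresponding limit is $\Pi(C\mid Q_{\theta^*}^{\J_C})$.

By \textbf{A3}, the Borel maps $\theta\mapsto F_\theta$ and $\theta\mapsto Q_\theta^{\J_C}$ have the same fibers. As maps between standard Borel spaces, they generate the same $\sigma$-field. So $u_C$ and $v_C$ have the same limit. Both are bounded by $\log(1/\pi_C)$, so the sum tends to zero by dominated convergence. Finally, let $\eta\to0$. \qed

\subsection*{Theorem \ref{thm:shapley}}

Theorem~\ref{thm:main}, with $m\to\infty$ and then $\eta\to0$, gives $\E|\ell_m-\G^m(\theta^*)|=o(a_m)$. Conditioning on $\theta^*$ gives $\E|R_m(\theta^*)-\G^m(\theta^*)|=o(a_m)$. Thus the variables $(R_m(\theta^*)-b_m)/a_m$ are relatively compact in $L^1$. They are functions of $F_{\theta^*}$, and hence almost surely of the infinite sample.

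On integrable functions of the infinite sample, the contractions $\E[\,\cdot\mid X^m]$ converge strongly to the identity. The convergence is therefore uniform on compact sets. Up to errors $o(a_m)$ in $L^1$, we obtain
\[
\V^m=\E[\ell_m\mid X^m]=\E[R_m(\theta^*)\mid X^m]=R_m(\theta^*)=\G^m(\theta^*).
\]
A game equal to $b_m$ on all nonempty coalitions gives every player the same value. So \eqref{eq:limit} follows by linearity. \qed

\subsection*{The Examples of Section \ref{sec:game}}

In regression, $|(\log\psi_i'')'|\le1$. In density estimation, changing $\theta$ to $\theta'$ changes $\rho_i$ by a factor of at most $e^{2\|\theta-\theta'\|}$, and $\mathrm{Var}_{\rho_i}(h)=\min_a\int(h-a)^2\rho_i$. So in both cases
\begin{equation}\label{eq:lip}
\I_S(\theta)\le e^{2\|\theta-\theta'\|}\,\I_S(\theta').
\end{equation}

In regression, fix $x$ and put $h=\theta(x)-\theta'(x)$. Consider twice the KL divergence between the two label laws, the variance of their log-likelihood ratio, and $-8\log\int\sqrt{f_\theta f_{\theta'}}$. By Taylor's formula, each equals $h^2$ times an average of $\psi_i''$ between $\theta(x)$ and $\theta'(x)$. On a ball of radius $r\le1$ about $\theta_0$, each is $(1+O(r))h^2\psi_i''(\theta_0(x))$. This is $O(r^2)$, or $O(r^2e^{\|\theta_0\|})$ for Poisson labels. Integrating over $x$ shows that the ball is $\eta$-quadratic when $r$ is a small multiple of $\eta$, or of $\eta e^{-\|\theta_0\|}$ for Poisson labels. In density estimation, apply the same formulas to the one-parameter exponential family joining $f_\theta$ and $f_{\theta'}$.

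For independent players, divergences and variances add and the affinities $\int\sqrt{f_\theta f_{\theta'}}$ multiply. So a ball that is $\eta$-quadratic for each player is $O(|N|\eta)$-quadratic for each coalition. This proves \textbf{A1}. Both conditions in \textbf{A3} say that, for each $i\in S$, the function $\theta-\theta'$ is $\mu_i$-almost everywhere zero (regression) or constant (density estimation).

Under \eqref{eq:holder}, group the parameters by $a=\lceil\|\theta\|\rceil$ and $b=\lceil\|\theta\|_\beta\rceil$. These integers have finite means, and hence finite entropy. Each group is covered by $\exp O\bigl(((1+b)e^a/\varepsilon)^{d/\beta}\bigr)$ balls of radius $\varepsilon e^{-a}$ centered in the group \citep{kolmogorov1959}. The resulting partition has finite entropy by \eqref{eq:holder}, which proves \textbf{A2}. Without Poisson labels, radius $\varepsilon$ suffices.

\subsection*{Corollary \ref{cor:wavelet}}

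Put $\gamma=1/(2s)$. The function $\iota$ is concave, positive for $t>0$, and at most $\frac12\log(1+t\,\mathrm{Var}\,\xi)$. Hence $\Psi(u)\asymp u^\gamma$. Moreover, $\iota(at)\le a\iota(t)$ for $a\ge1$, and likewise for $\Psi$. Fix $\J[h]=\int h^2\rho\dd x$ with $\rho$ continuous and positive. We first show that
\begin{equation}\label{eq:wave}
\E\Bigl|G(\theta^*;m\J)-\int\Psi(m\rho)\dd x\Bigr|=o(m^\gamma).
\end{equation}

If $\rho$ is Lipschitz, the linear map $W_{jl}\mapsto(\rho-\rho(l2^{-j}))W_{jl}$ has $L^2$ norm $O(2^{-j})$ on level $j$. This holds because the supports have length $O(2^{-j})$ and bounded overlap. Sum over the levels, and approximate a continuous $\rho$ uniformly by Lipschitz functions. Given $\varepsilon>0$, this yields $j_0$ such that, on the span of the levels $j\ge j_0$, the form $\J$ is within a factor $1\pm\varepsilon$ of the diagonal form $\sum\rho(l2^{-j})h_{jl}^2$. Enlarge $j_0$ so that $\rho$ varies by a factor of at most $1+\varepsilon$ on intervals of length $2^{-j_0}$.

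Condition the prior on the finitely many coefficients $\xi_<$ below level $j_0$. This changes $G$ by a conditional mean of the information density of $\xi_<$ and $Z^{m\J}$. The change has $L^1$ norm at most $I(\xi_<;Z^{m\J})+1$. Revealing the other coefficients can only increase this mutual information, so it is $O(\log m)$.

By monotonicity, the conditioned $G$ lies between its values for the two diagonal forms. Each of these is a sum of independent nonnegative terms with means $\iota(t_{jl})$, where $t_{jl}=(1\pm\varepsilon)m4^{-js}\rho(l2^{-j})$. A term with $t_{jl}=t\le1$ is $O(t)$, by convexity of the divergence. For $t>1$, cut the range of $\xi$ into $O(\sqrt t)$ intervals of length $t^{-1/2}$. The term is at most $\frac12+\log(1/p)$, where $p$ is the probability of the interval containing $\xi_{jl}$. In both cases its second moment is $O(\log^2(1+t))$. So each sum has variance $O(m^\gamma)$ and mean $(1+O(\varepsilon))\int\Psi(m\rho)\dd x+O(\log m)$. This proves \eqref{eq:wave}.

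The prior has compact support. Split the support into finitely many cells of diameter at most $\varepsilon$, and choose a point $\theta_C$ in each. By \eqref{eq:lip}, on $C$ the form $\I_S(\theta)$ lies between the two forms $e^{\pm2\varepsilon}\I_S(\theta_C)$. Apply \eqref{eq:wave} to these forms and let $\varepsilon\to0$. This gives $\E|\G^m(\theta^*)-\int\Psi(m\rho_S)\dd x|=o(m^\gamma)$, and in particular $\Delta_m=O(m^\gamma)$. As functions of the parameter, the quantities $m^{-\gamma}\int\Psi(m\rho_S)\dd x$ are bounded and equicontinuous on the support. So Theorem~\ref{thm:shapley} applies with $a_m=m^\gamma$. \qed

\subsection*{Corollary \ref{cor:gauss}}

The functionals $D$ and $k$ are nondecreasing, and for $a\ge1$,
\begin{equation}\label{eq:Dk}
k(a\J)\le a\,k(\J),\qquad D(a\J)-D(\J)\le\tfrac12(a-1)k(\J).
\end{equation}
For a fixed form $\J$, diagonalization gives
\[
U_\J:=G(\theta^*;\J)-D(\J)=\frac12\sum_l\frac{t_l}{1+t_l}(\zeta_l^2-1),
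\]
where the $\zeta_l$ are independent standard normal coordinates of $\theta^*$. Thus $\log\E e^{\pm\varepsilon U_\J}\le\varepsilon^2k(\J)/2$ for $0<\varepsilon\le1/2$. By Jensen's inequality, for any set $C$ of prior mass $\pi_C>0$,
\[
\E\bigl[|U_\J|\bigm|\theta^*\in C\bigr]\le\varepsilon k(\J)/2+\varepsilon^{-1}\log(2/\pi_C).
\]

The construction for \eqref{eq:holder} gives a partition of finite entropy $H$ into cells of diameter at most $\varepsilon$. Choose $\theta_C\in C$ and put $\J_C^\pm=e^{\pm2\varepsilon}m\I(\theta_C)$. For $\theta\in C$, \eqref{eq:lip} gives $\J_C^-\le m\I(\theta)\le\J_C^+$ and $k(\J_C^\pm)\le e^{4\varepsilon+2\|\theta\|}k_m$. When $\theta^*\in C$,
\[
|\G^m(\theta^*)-D(m\I(\theta^*))|\le|U_{\J_C^+}|+|U_{\J_C^-}|+D(\J_C^+)-D(\J_C^-).
\]
Since $\E e^{2\|\theta^*\|}<\infty$, the left side has mean at most $O(\varepsilon k_m)+2(H+1)/\varepsilon$. As $\varepsilon$ is arbitrary, this mean is $o(k_m)$. The same holds at $m/2$, so \eqref{eq:Dk} gives $\Delta_m=O(k_m)$.

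By \eqref{eq:lip} and \eqref{eq:Dk}, the functions $(D(m\I(\theta))-D(m\I(0)))/k_m$ are equicontinuous at each point and dominated by $e^{2\|\theta\|}$. As $\Theta$ is separable, every subsequence has a further subsequence that converges pointwise, and hence in $L^1(\Pi)$. Apply Theorem~\ref{thm:shapley} with $a_m=k_m$. \qed

\subsection*{Corollary \ref{cor:games}}

By Corollary~\ref{cor:gauss}, it suffices to find the asymptotics of $D(m\J)$ and $k(m\J)$ for each fixed $\J[h]=\int h^2\rho\dd x$. In density estimation the Fisher information differs from such a form by a term of finite rank. This changes $D$ by $O(\log m)$ and $k$ by $O(1)$.

\emph{Part (a).} By \citet{widom1963}, for bounded, compactly supported, Riemann integrable $\rho\ge0$, the number of eigenvalues of $\J$ above $\lambda$ satisfies
\[
\#(\lambda)\sim(2\pi)^{-d}v_d\,\lambda^{-\gamma}\int\rho^\gamma\dd x\qquad(\lambda\to0).
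\]
This gives $k(m\J)\asymp m^\gamma$. The limit follows from $2D(m\J)=\int_0^\infty\#(t/m)(1+t)^{-1}\dd t$, dominated convergence, and $\int_0^\infty t^{-\gamma}(1+t)^{-1}\dd t=\pi/\sin\pi\gamma$.

\emph{Preparation for (b) and (c).} Let $\rho$ lie between positive constants on a finite union of boxes $E$ and vanish elsewhere. Put $\nu=e^{-|x|^2}\rho\dd x$. Expand a polynomial of degree at most $n$ in Legendre polynomials on each box. This shows that its supremum on $E$ is at most $n^{O(1)}$ times its $L^2(\nu)$ norm, so $\nu$ is a Bernstein--Markov measure. It also shows that the Euclidean norm of its monomial coefficients is at most $e^{O(n)}$ times its $L^2(\nu)$ norm.

Let $\Gamma_n$ be the Gram matrix in $L^2(\nu)$ of the monomials of degree at most $n$. Let $B_n$ be the sum of the squares of an orthonormal basis of their span. We use two known results for Bernstein--Markov measures:
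\begin{equation}\label{eq:potential}
\frac{\log\det\Gamma_n}{2L_n}\to\log\delta(E),\qquad\frac{B_n\,\nu}{M_n}\to\omega_E\quad\text{weakly}.
\end{equation}
For the first, see \citet{zaharjuta1975} and \citet{berman2010}. The second is Theorem~B of \citet{berman2011}.

The functions $\Phi_\alpha(x)=e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of the reproducing kernel Hilbert space. Let $T$ be the matrix of $\J$ in this basis, and let $T_n$ be its block with $|\alpha|\le n$. Since $d^{-|\alpha|}|\alpha|!\le\alpha!\le|\alpha|!$, there is a constant $K$ with
\[
T_{\alpha\alpha}\le K^{|\alpha|+1}/|\alpha|!,\qquad T_n\succeq K^{-n}\,\mathrm{diag}(1/|\alpha|!).
\]
Recall that $n!\le m<(n+1)!$. Also, $(n+j)!/(n+1)!\ge n^{j-1}$ for $j\geq1$, and $n!/(n-j)!\ge(n/e)^j$ for $0\le j\le n$. Hence there is $K_1>1$ such that, for large $n$, the numbers $y_\alpha=K_1^n\,n^{-\left||\alpha|-n\right|/2}$ satisfy
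\begin{equation}\label{eq:y}
mT_{\alpha\alpha}\le y_\alpha\quad(|\alpha|>n),\qquad mT_n\succeq\mathrm{diag}(1/y_\alpha).
\end{equation}
Put $p=\lceil4n\log K_1/\log n\rceil=o(n)$. If $j=\bigl||\alpha|-n\bigr|\ge p$, then $y_\alpha\le n^{-j/4}$, and these $y_\alpha$ sum to $o(1)$. There are $o(M_n)$ other indices, each with $\log(1+y_\alpha)=O(n)$. Therefore
\begin{equation}\label{eq:sums}
\sum_\alpha\log(1+y_\alpha)=o(L_n),\qquad k(m\J)\le\sum_\alpha\min\{1,mT_{\alpha\alpha}\}\le(1+o(1))M_n .
\end{equation}

\emph{Part (b).} By \eqref{eq:y} and the Fischer and Hadamard inequalities,
\[
0\le\log\det(I+mT)-\log\det(mT_n)\le\sum_\alpha\log(1+y_\alpha).
\]
Also, $\log\det(mT_n)=M_n\log m-\sum_{|\alpha|\le n}\log\alpha!+\log\det\Gamma_n$. So \eqref{eq:potential} and \eqref{eq:sums} give
\[
D(m\J)=b_m+L_n\log\delta(E)+o(L_n),
\]
where $b_m$ depends on neither $\rho$ nor $E$. Take $\rho=\rho_S$.

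\emph{Part (c).} Define
\[
\tau(x)=\Phi(x)^\top(T+I/m)^{-1}\Phi(x)=\sup_{v\ne0}\frac{(v^\top\Phi(x))^2}{v^\top Tv+|v|^2/m},
\]
so that $\int\tau\rho\dd x=k(m\J)$. Restrict the supremum to vectors supported on $|\alpha|\le n-p$. For these, \eqref{eq:y} gives $|v|^2/m\le n^{-p/4}v^\top Tv$. Hence $\tau\rho\dd x\ge(1-o(1))B_{n-p}\,\nu$ as measures. The right side has mass $(1-o(1))M_n$. By \eqref{eq:sums}, the left side has mass at most $(1+o(1))M_n$. So $k(m\J)\sim M_n$, and \eqref{eq:potential} shows that $\tau\rho\dd x/M_n\to\omega_E$ weakly.

Now let $\rho$ be continuous on $E$, and apply this to $\J_u[h]=\int_Eh^2\rho^u\dd x$ for $0\le u\le1$. Differentiating the log-determinant gives
\[
\frac1{M_n}\frac{\mathrm d}{\mathrm du}D(m\J_u)=\frac1{2M_n}\int_E(\log\rho)\,\tau_u\,\rho^u\dd x\longrightarrow\frac12\int\log\rho\dd\omega_E .
\]
By \eqref{eq:Dk}, the left side is bounded uniformly in $u$ and $m$. Integrating over $u$ gives
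\[
D(m\J)=D(m\J_0)+\frac{M_n}2\int\log\rho\dd\omega_E+o(M_n).
\]
The first term does not depend on $\rho$. Take $\rho=\rho_S$. \qed

\subsection*{Theorem \ref{thm:order}}

For any game $V$, the difference $\phi(i;V)-\phi(j;V)$ is a combination, with positive weights, of the numbers $V(S\cup\{i\})-V(S\cup\{j\})$ over $S\subseteq N\setminus\{i,j\}$. Under (a), these numbers are nonnegative in the Fisher game, by monotonicity of $G$. Corollary~\ref{cor:value}(b) then gives (b).

Suppose that (a) fails, so that $\I_i(\theta_0)[h]<\I_j(\theta_0)[h]$ for some $\theta_0$ and $h$. By Claim~\ref{cl:compare}(i), this persists on a segment $\{\theta_0+th:0\le t\le b\}$. For small $b$, each $\I_S(\theta)[h]$ is either identically zero on the segment or lies between positive constants. Let $\Pi$ be uniform on the segment.

In the first case, $\G^m(S;\theta)=0$. In the second, put $\lambda=m\I_S(\theta)[h]$ for $\theta=\theta_0+th$. With independent standard normal $\zeta$ and $\zeta'$,
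\[
\G^m(S;\theta)=\frac12\log\frac{\lambda b^2}{2\pi e}-\E\log\Pr\Bigl(t+\frac{\zeta+\zeta'}{\sqrt\lambda}\in[0,b]\Bigm|\zeta\Bigr).
\]
For $0<t<b$, the probability tends to one. Once $b\sqrt\lambda\ge2$, it is at least $(2\pi)^{-1/2}e^{-(|\zeta|+1)^2/2}$. So the last term tends to zero boundedly.

It follows that every $\Delta_m(S)$ is bounded, and that each $\E[\G^m(S\cup\{i\};\theta^*)-\G^m(S\cup\{j\};\theta^*)]$ has a limit in $[-\infty,0)$. By Corollary~\ref{cor:value}(b), statement (b) fails. \qed

\subsection*{Corollary \ref{cor:rates}}

With two players, the difference in Shapley value is the difference between the two individual values. By Corollary~\ref{cor:gauss} and \eqref{eq:Dk}, it equals
\[
D(mr_1\I_1)-D(mr_2\I_2)+o_P(k(m\I_N)).
\]
Apply the expansions in the proof of Corollary~\ref{cor:games} to $r_1\rho_1$ and $r_2\rho_2$. In case (a), the leading term is a positive constant times $m^\gamma\bigl(r_1^\gamma\int\rho_1^\gamma-r_2^\gamma\int\rho_2^\gamma\bigr)$, and $k(m\I_N)\asymp m^\gamma$. In case (c), it is $\frac12M_n\int\log\frac{r_1\rho_1}{r_2\rho_2}\dd\omega_E$, and $k(m\I_N)\sim M_n$. In case (b), it is $L_n\log(\delta(E_1)/\delta(E_2))$ for all rates, while $k(m\I_N)=o(L_n)$. \qed

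\end{document}
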